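\documentclass[journal, letterpaper]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,dsfont}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator{\tr}{tr}
\newcommand{\one}{\mathds{1}}
\newcommand{\GN}{\Gamma^{\mathcal N}}
\newcommand{\GM}{\Gamma^{\mathcal M}}
\newcommand{\bD}{\mathbf D}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks

\begin{document}

\title{Lower bounds for scalar-coefficient semidefinite approximations of channel divergences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ko{\ss}mann and Wilde approximate the quantum relative entropy of channels to accuracy $\eps$ by semidefinite programs with $O(\sqrt{\lambda/\eps})$ blocks, where $\ln\lambda$ is the max-relative entropy. Their blocks have the size of the Choi matrices and are coupled by scalar coefficients. We study how far programs of this form can be improved. For the measured and Belavkin--Staszewski relative entropies, every such program needs $\Omega(\eps^{-1/2+1/(2d-2)})$ blocks in output dimension $d\geq3$, already for $\lambda=2$ and with any number of linear equations. The bound becomes $\Omega(\eps^{-1/2})$ once $d$ is logarithmic in $1/\eps$, and we give programs attaining this rate. In contrast, polylogarithmically many blocks are known to suffice if the inputs commute or the blocks are twice as large. For the Umegaki relative entropy we prove a tight bound in a different class: linear discretizations of the underlying integral representation need $\Theta(\ln\lambda/\sqrt\eps)$ matrix variables, for $\lambda\geq2$ and $\eps\leq10^{-2}$. A polynomial lower bound for all scalar-coefficient programs remains open in the Umegaki case.
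\end{abstract}

\tableofcontents

\section{Introduction}

The Umegaki relative entropy $D(\rho\Vert\sigma)=\tr[\rho(\ln\rho-\ln\sigma)]$ quantifies how well two quantum states can be told apart. Maximizing it over the inputs of two channels gives the relative entropy of channels~\cite{CMW}, which appears in channel discrimination and in resource theories.

Ko{\ss}mann and Wilde~\cite{KW}, building on~\cite{KS}, bounded this quantity from both sides by semidefinite programs (SDPs). They discretize an integral representation due to Frenkel~\cite{Frenkel} and Jen\v{c}ov\'a~\cite{Jencova}. The resulting programs have a simple form: each block has the size of a Choi matrix, and the blocks are combined using real numbers only. We call these \emph{scalar-coefficient programs}. Their drawback is the number of blocks, which is $O(\sqrt{\lambda/\eps})$ for accuracy $\eps$ and max-relative entropy $\ln\lambda$. The conclusion of~\cite{KW} asks whether the approach also applies to the measured relative entropy.

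It is not evident that programs of this form must converge slowly. A polygon within $\eps$ of a strictly curved convex arc has $\Omega(\eps^{-1/2})$ sides. However, Ben-Tal and Nemirovski~\cite{BTN} showed that auxiliary variables reduce the number of inequalities to $O(\ln(1/\eps))$ for a circle, and to a polylogarithmic number for the logarithm (see also~\cite{YX}). Their linear programs become scalar-coefficient SDPs when the variables are replaced by matrices, and they stay accurate on commuting inputs. A polynomial lower bound must therefore use noncommutativity, and must hold for every choice of auxiliary variables.

We prove three results.
\begin{enumerate}
\item For the measured and Belavkin--Staszewski relative entropies, every scalar-coefficient program that is accurate on $d$-dimensional states within a factor two of each other has $\Omega(\eps^{-1/2+1/(2d-2)})$ blocks, for $d\geq3$. The same holds for their R\'enyi counterparts of order in $[1/2,2]$ (Theorem~\ref{thm:lower}).
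\item Both relative entropies have scalar-coefficient programs with $O((1+\ln\lambda)/\sqrt\eps)$ blocks, in all dimensions (Theorem~\ref{thm:upper}). So the question of~\cite{KW} has a positive answer, and for fixed $\lambda\geq2$ the best dimension-independent block count is $\Theta(\eps^{-1/2})$.
\item For the Umegaki relative entropy, a change of grid improves the count of~\cite{KW} to $O((1+\ln\lambda)/\sqrt\eps)$. For $\lambda\geq2$ and $\eps\leq10^{-2}$, no linear discretization of the integral representation does better by more than a constant factor (Theorem~\ref{thm:umegaki}).
\end{enumerate}
The first result is the main one. We do not prove it for the Umegaki relative entropy, for which our lower bound covers only linear discretizations.

The proof has two ingredients. An accurate program with $r$ blocks writes a certain family of positive semidefinite matrices as nonnegative combinations of $r+4$ fixed ones. We then build such a family from a Jordan block, so that its approximate kernel rotates smoothly with a parameter. A fixed matrix can follow this rotation only over an interval of length $O(\sqrt\eps)$.

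Let us recall the closest earlier work. With blocks twice as large, $O(\sqrt{\ln(1/\eps)})$ of them approximate the matrix logarithm on a fixed interval~\cite{FSP}. Such blocks give fast programs for the measured~\cite{HW} and geometric~\cite{FangFawzi} divergences of channels, and related approximations are available for the Umegaki relative entropy of states~\cite{FSP,FaustFawzi}. Our first ingredient is a matrix version of the factorization method of Yannakakis~\cite{Yan,GPT}. Known obstructions to using small blocks concern exact representations~\cite{Fawzi19,Averkov}, or polyhedral approximation in growing dimension~\cite{Fawzi21}. Exact descriptions of the smallest and largest operator systems over a cone are studied in~\cite{FNT}. These works do not bound the number of blocks of the present form as $\eps\to0$.

Section~\ref{sec:prelim} fixes the model, and Section~\ref{sec:main} proves the first two results. Section~\ref{sec:umegaki} treats the Umegaki relative entropy. Section~\ref{sec:examples} gives examples, and Section~\ref{sec:conclusion} lists open problems.

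\section{Preliminaries and notation}\label{sec:prelim}

Hilbert spaces are finite dimensional. We write $|X|^2\coloneqq X^\dagger X$ and $\operatorname{Re}X\coloneqq(X+X^\dagger)/2$, and $\tr^+$ denotes the trace of the positive part. Given channels with Choi matrices $\GN,\GM$ and an invertible input state $\rho_A$, put $\omega\coloneqq\rho_A\otimes\one_B$ and
\begin{equation}\label{eq:outputs}
\rho=\omega^{1/2}\GN\omega^{1/2},\qquad \sigma=\omega^{1/2}\GM\omega^{1/2}.
\end{equation}
A divergence of states extends to channels by taking the supremum of its value on~\eqref{eq:outputs} over $\rho_A$, possibly under energy constraints. We count blocks for a fixed input. The optimization over $\rho_A$ can then be added as in~\cite{KW}.

For $\alpha\in[1/2,2]$ let $f_\alpha(s)\coloneqq(s^\alpha-s)/(\alpha-1)$, with $f_1(s)\coloneqq s\ln s$. For positive semidefinite $\rho,\sigma$ with $\ker\sigma\subseteq\ker\rho$, define
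\begin{align}
\mathbb M_\alpha(\rho\Vert\sigma)&\coloneqq\sup_{\{E_x\}}\sum_x q_x f_\alpha(p_x/q_x),\\
\mathbb G_\alpha(\rho\Vert\sigma)&\coloneqq\tr[\sigma f_\alpha(\sigma^{-1/2}\rho\sigma^{-1/2})].
\end{align}
The supremum is over POVMs, with $p_x=\tr[E_x\rho]$ and $q_x=\tr[E_x\sigma]$, and inverses are taken on the support. Thus $\mathbb M_1$ is the measured relative entropy and $\mathbb G_1$ is the Belavkin--Staszewski relative entropy. For $\alpha\neq1$, the measured and geometric R\'enyi divergences of states are increasing functions of $\mathbb M_\alpha$ and $\mathbb G_\alpha$. Both families are positively homogeneous and additive under direct sums.

\begin{definition}[Scalar-coefficient program]
A scalar-coefficient program with $r$ blocks is given by $\gamma,\delta\in\mathbb R^r$, $L\in\mathbb R^{p\times r}$, and $c\in\mathbb R^p$, with $p$ arbitrary. It is either of the SDPs
\begin{equation}\label{eq:P}
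\begin{aligned}
\sup_{X_j\geq0}\ &\sum_{j=1}^r\tr[X_j(\gamma_j\GN+\delta_j\GM)]\\
\operatorname{s.t.}\ &\sum_jL_{ij}X_j=c_i\,\omega,\quad 1\leq i\leq p,
\end{aligned}
\end{equation}
and
\begin{equation}\label{eq:D}
\begin{aligned}
\inf_{Y_i=Y_i^\dagger}\ &\sum_{i=1}^pc_i\tr[\omega Y_i]\\
\operatorname{s.t.}\ &\sum_iL_{ij}Y_i\geq\gamma_j\GN+\delta_j\GM,\quad1\leq j\leq r.
\end{aligned}
\end{equation}
The data may depend on $\lambda$, $\eps$, and the dimensions, but not otherwise on the channels or the input.
\end{definition}

For $r$ grid points, the lower and upper programs of~\cite{KW} have the forms~\eqref{eq:P} and~\eqref{eq:D} with $2r+1$ blocks. Their constant terms fit this form because $\tr[\omega\GM]=1$.

By Lemma~\ref{lem:duality}, \eqref{eq:P} and~\eqref{eq:D} have the same value, apart from a degenerate case in which neither is ever finite. Write $F(\GN,\GM)$ for this value when $\omega=\one$, allowing arbitrary Hermitian arguments. The substitution $X_j\mapsto\omega^{1/2}X_j\omega^{1/2}$ shows that the value for general $\omega>0$ is $F(\rho,\sigma)$, with $\rho,\sigma$ as in~\eqref{eq:outputs}. The function $F$ is positively homogeneous. It is additive under direct sums, since pinching preserves feasibility.

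Call a positive semidefinite pair $(\rho,\sigma)$ \emph{admissible} if $\frac12\sigma\leq\rho\leq2\sigma$. A program is \emph{$\eps$-accurate for $\bD$ in dimension $d$} if
\begin{equation}
|F(\rho,\sigma)-\bD(\rho\Vert\sigma)|\leq\eps
\end{equation}
for all admissible pairs of states on $\mathbb C^d$. States are channels with trivial input. Hence this condition holds for every program that has error at most $\eps$ on all channels with output dimension $d$ and $\GN\leq2\GM$.

\section{Main result: The optimal number of blocks}\label{sec:main}

Throughout this section, $\bD$ is $\mathbb M_\alpha$ or $\mathbb G_\alpha$ with $\alpha\in[1/2,2]$.

\subsection{Preliminary comments on factorizations}

Lemma~\ref{lem:normalization} removes the trace normalization. After adding one block, a program that is $\eps$-accurate in dimension $n+1$ satisfies
\begin{equation}\label{eq:homog}
|F(\rho,\sigma)-\bD(\rho\Vert\sigma)|\leq3\eps\tr[\sigma]
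\end{equation}
for all admissible pairs of dimension at most $n$.

We use two kinds of linear bounds on $\bD$. A \emph{minorant} is a Hermitian pair $(A,B)$ such that
\begin{equation}
\tr[A\rho]+\tr[B\sigma]\leq\bD(\rho\Vert\sigma)
\end{equation}
for all admissible pairs of the same dimension. A \emph{majorant} is a triple $(\rho,\sigma,T)$, with $(\rho,\sigma)$ admissible, $\sigma>0$, and $T$ Hermitian, such that
\begin{equation}
\bD(\omega^{1/2}\rho\omega^{1/2}\Vert\omega^{1/2}\sigma\omega^{1/2})\leq\tr[\omega T]\quad\text{for all }\omega>0.
\end{equation}
A majorant thus bounds the divergence for all inputs at once.

\begin{lemma}[Factorization]\label{lem:factor}
Suppose that a program with $r$ blocks satisfies~\eqref{eq:homog}. One can assign matrices $X_1,\dots,X_{r+3}\geq0$ to each minorant and $N_1,\dots,N_{r+3}\geq0$ to each majorant, both of dimension at most $n$, so that every minorant and every majorant satisfy
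\begin{equation}\label{eq:factor}
\one\otimes(T+8\eps\sigma)-A\otimes\rho-B\otimes\sigma=\sum_{j=1}^{r+3}X_j\otimes N_j.
\end{equation}
\end{lemma}

\begin{proof}
Let $(A,B)$ be a minorant. For $X_1,\dots,X_r$ feasible in~\eqref{eq:P} with $\omega=\one$, put $A'=\sum_j\gamma_jX_j$ and $B'=\sum_j\delta_jX_j$. We claim that some feasible point makes both of
\begin{align}
X_{r+1}&\coloneqq\tfrac12(A'-A)+B'-B+4\eps\one,\\
X_{r+2}&\coloneqq2(A'-A)+B'-B+4\eps\one
\end{align}
positive semidefinite. Otherwise, separating a point from a convex set gives $\sigma_1,\sigma_2\geq0$, not both zero, with
\[
\tr[\sigma_1X_{r+1}]+\tr[\sigma_2X_{r+2}]\leq0
\]
at all feasible points. For the admissible pair $\rho=\frac12\sigma_1+2\sigma_2$, $\sigma=\sigma_1+\sigma_2$, this says
\[
F(\rho,\sigma)\leq\tr[A\rho]+\tr[B\sigma]-4\eps\tr[\sigma],
\]
which contradicts~\eqref{eq:homog}. Fix such a feasible point and put $X_{r+3}\coloneqq\one$.

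Now let $(\rho,\sigma,T)$ be a majorant, and consider~\eqref{eq:D} with $(\GN,\GM)=(\rho,\sigma)$. Let $V(\omega)$ denote its value. Then $V$ is superadditive, $V(\one)$ is finite, and $V(\omega)\leq\tr[\omega(T+3\eps\sigma)]$ for $\omega>0$. The last bound extends to $\omega\geq0$, because $V(\omega)+tV(\one)\leq V(\omega+t\one)$ for $t>0$. We claim that some feasible point satisfies
\begin{equation}
N_{r+3}\coloneqq T+4\eps\sigma-\sum_ic_iY_i\geq0.
\end{equation}
Otherwise, separation gives a nonzero $\omega\geq0$ with $V(\omega)\geq\tr[\omega(T+4\eps\sigma)]$, which is impossible since $\sigma>0$. Fix such a point and put
\begin{gather}
N_j\coloneqq\sum_iL_{ij}Y_i-\gamma_j\rho-\delta_j\sigma,\quad1\leq j\leq r,\\
N_{r+1}\coloneqq\tfrac23(2\sigma-\rho),\qquad N_{r+2}\coloneqq\tfrac23(\rho-\tfrac12\sigma).
\end{gather}

By the equations in~\eqref{eq:P}, the terms $j\leq r$ and $j=r+3$ of~\eqref{eq:factor} add up to
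\[
\one\otimes(T+4\eps\sigma)-A'\otimes\rho-B'\otimes\sigma.
\]
The other two terms add up to $(A'-A)\otimes\rho+(B'-B+4\eps\one)\otimes\sigma$.
\end{proof}

The next lemma exhibits a family of matrices that has no short factorization. Let
\begin{equation}
S\coloneqq\sum_{k=1}^{n-1}|k-1\rangle\!\langle k|
\end{equation}
be the nilpotent Jordan block on $\mathbb C^n$.

\begin{lemma}[Rotating kernels]\label{lem:cover}
Let $n\geq2$ and $0<\eta\leq1$, and let $N_1,\dots,N_m\geq0$ act on $\mathbb C^n$. Suppose that for every $z\in[0,1/16]$ some nonnegative combination $H_z$ of these matrices satisfies
\begin{equation}\label{eq:sandwich}
\tfrac12|S-z\one|^2\leq H_z\leq|S-z\one|^2+\eta\one.
\end{equation}
Then $m\geq\frac1{128}\,\eta^{-\frac12+\frac1{2n}}$.
\end{lemma}

\begin{proof}
Put $\ell\coloneqq\eta^{1/(2n)}/16$ and $v_z\coloneqq\sum_{k=0}^{n-1}z^k|k\rangle$, so that
\[
(S-z\one)v_z=-z^n|n-1\rangle.
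\]
Define the seminorms $\|v\|_j\coloneqq\langle v,N_jv\rangle^{1/2}$ and the numbers
\begin{equation}
a_j\coloneqq\big\||1\rangle\big\|_j,\qquad b_j\coloneqq\sum_{k=2}^{n-1}k\,16^{1-k}\big\||k\rangle\big\|_j,
\end{equation}
which do not depend on $z$.

Fix $z\in[0,\ell]$ and write $H_z=\sum_jw_jN_j$ with $w_j\geq0$. For $k\geq1$ we have $\|(S-z\one)|k\rangle\|^2=1+z^2$, so~\eqref{eq:sandwich} gives $\frac12\leq\langle k|H_z|k\rangle\leq2.01$. Moreover, $\sum_{k\geq2}k\,16^{1-k}=31/225$. Using the Cauchy--Schwarz inequality in the second line, we obtain
\begin{align}
\sum_jw_ja_j^2&\geq\tfrac12,\\
\sum_jw_jb_j^2&\leq2.01\,(31/225)^2\leq0.04,\\
\sum_jw_j\|v_z\|_j^2&\leq z^{2n}+\eta\|v_z\|^2\leq1.01\,\eta.
\end{align}
Since $\frac12>4\cdot0.04+1.01/4$, some index $j$ satisfies
\begin{equation}\label{eq:serves}
a_j^2>4b_j^2+\frac{\|v_z\|_j^2}{4\eta}.
\end{equation}
We say that such an index \emph{serves} $z$.

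Suppose that $j$ serves two points $z,z'\in[0,\ell]$. Then $b_j<a_j/2$, and both $\|v_z\|_j$ and $\|v_{z'}\|_j$ are less than $2\sqrt\eta\,a_j$. Because $|z^k-z'^k|\leq k\,16^{1-k}|z-z'|$, the triangle inequality yields
\begin{equation}
\tfrac12a_j|z-z'|\leq\|v_z-v_{z'}\|_j<4\sqrt\eta\,a_j.
\end{equation}
So the points served by one index form a set of diameter at most $8\sqrt\eta$. These $m$ sets cover $[0,\ell]$, and hence $8m\sqrt\eta\geq\ell$.
\end{proof}

\subsection{Lower bound on the number of blocks}

\begin{theorem}[Lower bound for scalar-coefficient programs]\label{thm:lower}
Let $\alpha\in[1/2,2]$, $d\geq3$, and $\eps>0$. If a scalar-coefficient program with $r$ blocks is $\eps$-accurate for $\mathbb M_\alpha$ or for $\mathbb G_\alpha$ in dimension $d$, then
\begin{equation}
r\geq\frac1{6000}\,\eps^{-\frac12+\frac1{2(d-1)}}-4.
\end{equation}
In particular, $r\geq\eps^{-1/2}/9000-4$ if also $d\geq1+\log_2(1/\eps)$.
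\end{theorem}

\begin{proof}
Put $n\coloneqq d-1$ and $\eta\coloneqq2048\,\eps$. We may assume $\eta\leq1$, since the claim is otherwise trivial. By Lemma~\ref{lem:normalization}, Lemma~\ref{lem:factor} applies with $r+4$ terms.

\emph{Step 1: An operator convex function.} For $\mathbb G_\alpha$ let $g\coloneqq f_\alpha$. For $\mathbb M_\alpha$ let
\begin{equation}
g(s)\coloneqq\frac{1-\alpha s^{1-1/\alpha}}{\alpha-1},
\end{equation}
read as $-1-\ln s$ when $\alpha=1$. In the measured case $g'(1)=-1$, and
\begin{equation}\label{eq:legendre}
qf_\alpha(p/q)=\sup_{s>0}\{-g(s)p-sq\}
\end{equation}
for $p,q>0$, with the supremum attained at $s=(p/q)^\alpha$. This is the parametrization used in~\cite{BFT}.

In both cases $g$ is operator convex on $(0,\infty)$. It therefore has the representation~\cite[Eq.~(2)]{FaustFawzi}
\begin{equation}\label{eq:kraus}
g(1+u)=g(1)+g'(1)u+\int_0^1\frac{u^2}{1+tu}\,d\mu(t)
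\end{equation}
for $u>-1$, where $\mu$ is a finite positive measure. Its mass $\kappa=g''(1)/2$ equals $\alpha/2$ or $1/(2\alpha)$, and so lies in $[1/4,1]$.

\emph{Step 2: A family of matrices.} Put $W\coloneqq S/8$ and $R_t\coloneqq(\one+tW)^{-1}$. The singular values of $R_t$ lie in $[8/9,8/7]$, and $\|WR_t\|\leq1/7$. For $s=1+u>0$ define
\begin{equation}\label{eq:M}
M(s)\coloneqq\int_0^1\frac{|R_t(W-u\one)|^2}{1+tu}\,d\mu(t)\geq0.
\end{equation}
From $R_t=\one-tWR_t$ we get $R_t(W-u\one)=(1+tu)WR_t-u\one$. The integrand in~\eqref{eq:M} therefore equals
\[
(1+tu)|WR_t|^2-2u\operatorname{Re}(WR_t)+\frac{u^2}{1+tu}\one.
\]
By~\eqref{eq:kraus}, there are Hermitian matrices $K$ and $T$, independent of $s$, with
\begin{equation}\label{eq:pencil}
M(s)=g(s)\one+sK+T.
\end{equation}
Explicitly,
\[
K=-g'(1)\one+\int_0^1\big(t|WR_t|^2-2\operatorname{Re}(WR_t)\big)\,d\mu(t),
\]
so that $\|K+g'(1)\one\|\leq15/49$.

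For $s=1+z/8$ with $z\in[0,1/16]$, we have $1\leq1+tu\leq129/128$. The bounds on $R_t$ then give
\begin{equation}\label{eq:Mbounds}
\frac\kappa{98}|S-z\one|^2\leq M(s)\leq\frac\kappa{49}|S-z\one|^2.
\end{equation}

\emph{Step 3: The measured case.} Here $\frac{34}{49}\one\leq K\leq\frac{64}{49}\one$, so the pair $(\one,K)$ is admissible. We check that $(\one,K,T)$ is a majorant. Given $\omega>0$ and a POVM $\{E_x\}$, put $\tilde E_x\coloneqq\omega^{1/2}E_x\omega^{1/2}$. By~\eqref{eq:legendre} and $M(s)\geq0$,
\[
q_xf_\alpha(p_x/q_x)=\sup_{s>0}\tr\big[\tilde E_x(-g(s)\one-sK)\big]\leq\tr[\tilde E_xT].
\]
The right-hand sides sum to $\tr[\omega T]$, as required.

Each pair of numbers $(-g(s),-s)$ is a one-dimensional minorant, again by~\eqref{eq:legendre}. Now~\eqref{eq:factor} says that $M(s)+8\eps K$ is a nonnegative combination of $r+4$ positive semidefinite matrices that do not depend on $s$.

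\emph{Step 4: The geometric case.} Here we check that $(-K,-T)$ is a minorant. Given an admissible pair, let $\sum_ks_k\Pi_k$ be the spectral decomposition of $\sigma^{-1/2}\rho\sigma^{-1/2}$ on the support of $\sigma$. Put $\sigma_k\coloneqq\sigma^{1/2}\Pi_k\sigma^{1/2}$. Then $\sigma=\sum_k\sigma_k$ and $\rho=\sum_ks_k\sigma_k$, and so
\[
\mathbb G_\alpha(\rho\Vert\sigma)+\tr[K\rho]+\tr[T\sigma]=\sum_k\tr[\sigma_kM(s_k)]\geq0.
\]

Each triple $(s,1,g(s))$ with $s\in[1/2,2]$ is a one-dimensional majorant. Now~\eqref{eq:factor} says that $M(s)+8\eps\one$ is a nonnegative combination of $r+4$ positive semidefinite matrices that do not depend on $s$.

\emph{Step 5: Counting.} In either case, multiply the combination for $s=1+z/8$ by $49/\kappa\leq196$ and call the result $H_z$. The error term is positive semidefinite, with norm at most $196\cdot8\eps\cdot\frac{64}{49}=\eta$. By~\eqref{eq:Mbounds}, $H_z$ satisfies~\eqref{eq:sandwich}, and Lemma~\ref{lem:cover} gives
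\[
r+4\geq\tfrac1{128}(2048\,\eps)^{-\frac12+\frac1{2n}}\geq\tfrac1{6000}\,\eps^{-\frac12+\frac1{2n}}.
\]
If $n\geq\log_2(1/\eps)$, then $\eps^{1/(2n)}\geq2^{-1/2}$, which proves the last claim.
\end{proof}

\subsection{Upper bound on the number of blocks}

Fix nodes $t_0<\dots<t_r$ and write $f=f_\alpha$. For $k\geq1$ let $\gamma_ks+\delta_k$ be the tangent to $f$ at $t_k$. Let $\underline f$ be the maximum of these tangents, and let $\overline f$ be the piecewise linear interpolant of $f$ at the nodes. Consider the programs
\begin{equation}\label{eq:progM}
\sup\Big\{\sum_{k=1}^r\tr[X_k(\gamma_k\GN+\delta_k\GM)]:X_k\geq0,\ \sum_kX_k=\omega\Big\}
\end{equation}
and
\begin{equation}\label{eq:progG}
\begin{aligned}
\inf_{Y_k\geq0}\ &\sum_{k=0}^rf(t_k)\tr[\omega Y_k]\\
\operatorname{s.t.}\ &\sum_kY_k=\GM,\quad\sum_kt_kY_k=\GN.
\end{aligned}
\end{equation}
They have $r$ and $r+5$ blocks, respectively, where an equation in~\eqref{eq:progG} counts as two inequalities. The second is a discretized reverse test in the sense of Matsumoto~\cite{Matsumoto}. For $\alpha=1$ we use the grid
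\begin{equation}\label{eq:grid}
t_k\coloneqq\min\{\lambda,\sinh^2(k\sqrt\eps/4)\},
\end{equation}
which starts at $t_0=0$ and stops at the first $r$ with $t_r=\lambda$.

\begin{theorem}[Matching programs]\label{thm:upper}
Let $\lambda\geq1$ and $0<\eps\leq1$. The grid~\eqref{eq:grid} has
\begin{equation}\label{eq:rbound}
r\leq\big\lceil(4+2\ln\lambda)/\sqrt\eps\big\rceil.
\end{equation}
With this grid, \eqref{eq:progM} approximates $\mathbb M_1$ from below and~\eqref{eq:progG} approximates $\mathbb G_1$ from above. The error is at most $\eps$ for all channels with $\GN\leq\lambda\GM$ and all invertible inputs.

For every $\alpha\in[1/2,2]$, a uniform grid on $[1/2,2]$ with $O(\eps^{-1/2})$ nodes makes these programs $\eps$-accurate for $\mathbb M_\alpha$ and $\mathbb G_\alpha$ in all dimensions.
\end{theorem}

\begin{proof}
The bound~\eqref{eq:rbound} follows from $\operatorname{arsinh}\sqrt\lambda\leq1+\frac12\ln\lambda$. We next show that, on $[t_0,t_r]$,
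\begin{equation}\label{eq:gap}
\overline f(s)-\underline f(s)\leq\tfrac\eps2(1+s).
\end{equation}
Let $\alpha=1$ and $\theta\coloneqq\sqrt\eps/4$. On $[t_{k-1},t_k]$, the difference between $\overline f$ and the tangent at $t_k$ is affine and vanishes at $t_k$. With $y\coloneqq\sqrt{t_{k-1}/t_k}$, its value at $t_{k-1}$ is
\[
t_k(2y^2\ln y-y^2+1)\leq t_k(1-y)^2(2y+1)\leq3(\sqrt{t_k}-\sqrt{t_{k-1}})^2,
\]
where we used $\ln y\leq y-1$. Furthermore,
\[
\sqrt{t_k}-\sqrt{t_{k-1}}\leq\theta\cosh(k\theta)\leq\theta e^\theta\sqrt{1+t_{k-1}}.
\]
Since $3e^{2\theta}\theta^2\leq\eps/2$, this proves~\eqref{eq:gap}. For the uniform grid, \eqref{eq:gap} follows from $f_\alpha''\leq3$ on $[1/2,2]$.

Now pass to the states~\eqref{eq:outputs}, so that $\omega=\one$. The value of~\eqref{eq:progM} is the supremum of $\sum_xq_x\underline f(p_x/q_x)$ over POVMs, because outcomes that use the same tangent can be merged. By~\eqref{eq:gap}, it lies in $[\mathbb M_\alpha-\eps,\mathbb M_\alpha]$.

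A feasible point of~\eqref{eq:progG} has $Y_k=\sigma^{1/2}E_k\sigma^{1/2}$, where $\{E_k\}$ is a POVM on the support of $\sigma$ with $\sum_kt_kE_k=Z\coloneqq\sigma^{-1/2}\rho\sigma^{-1/2}$. Jensen's operator inequality~\cite{HP} gives $\sum_kf(t_k)E_k\geq f(Z)$, so the value is at least $\mathbb G_\alpha$. Choosing $E_k$ to be the hat function of the node $t_k$ applied to $Z$ gives the objective $\tr[\sigma\overline f(Z)]$. By~\eqref{eq:gap}, this is at most $\mathbb G_\alpha+\eps$.
\end{proof}

\subsection{Discussion}

On admissible pairs, Theorems~\ref{thm:lower} and~\ref{thm:upper} determine the best dimension-independent block count up to a constant factor. Auxiliary variables, which save exponentially many inequalities for scalars, save at most a constant factor here. Polynomially many blocks are needed even for qutrits, where the bound is $\Omega(\eps^{-1/4})$.

The proof uses that $\mathbb M_\alpha$ and $\mathbb G_\alpha$ are extremal. In Steps~3 and~4, the inequalities $M(s)\geq0$ alone certify a majorant or a minorant, and this is what allows the nonnormal matrix $W$. The Umegaki relative entropy lies between $\mathbb M_1$ and $\mathbb G_1$, and neither certificate applies to it.

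\section{The Umegaki relative entropy of channels}\label{sec:umegaki}

For states with $\rho\leq\lambda\sigma$, the representation of~\cite{Frenkel,Jencova} reads
\begin{equation}\label{eq:frenkel}
D(\rho\Vert\sigma)=\int_0^\lambda\frac{ds}s\tr^+[s\sigma-\rho]+\ln\lambda+1-\lambda.
\end{equation}
For the states~\eqref{eq:outputs}, the integral equals each of
\begin{gather}
\sup_{0\leq Q(s)\leq\omega}\int_0^\lambda\frac{ds}s\tr[Q(s)(s\GM-\GN)],\label{eq:below}\\
\inf_{\substack{N(s)\geq0,\\N(s)\geq s\GM-\GN}}\int_0^\lambda\frac{ds}s\tr[\omega N(s)].\label{eq:above}
\end{gather}

A \emph{linear discretization of rank $r$} fixes real measurable functions $\phi_1,\dots,\phi_r$, independently of the channels, and restricts $Q(s)$ or $N(s)$ to the form $\sum_j\phi_j(s)Z_j$ with Hermitian $Z_j$. The lower program of~\cite{KW} uses step functions, and the upper program uses hat functions. The definition also covers splines, polynomials, rational functions, and wavelets. It places no limit on the size of the blocks used to enforce the constraints.

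\begin{theorem}[Optimal linear discretizations]\label{thm:umegaki}
Let $\lambda\geq1$ and $0<\eps\leq1/36$.
\begin{enumerate}
\item A linear discretization of~\eqref{eq:below} or~\eqref{eq:above} with error at most $\eps$ on all commuting qubit states satisfying $\rho\leq\lambda\sigma$ has rank
\[
r\geq\big\lfloor\ln\lambda/(6\sqrt\eps)\big\rfloor.
\]
\item With the grid~\eqref{eq:grid}, both programs of~\cite{KW} have rank at most $\lceil(4+2\ln\lambda)/\sqrt\eps\rceil$. Their error is at most $\eps$ for all channels with $\GN\leq\lambda\GM$ and all invertible inputs.
\end{enumerate}
\end{theorem}

\begin{proof}
The first part uses a biorthogonal system, as is standard for Kolmogorov widths~\cite{Pinkus}. Put $h\coloneqq6\sqrt\eps\leq1$, $m\coloneqq\lfloor\ln\lambda/h\rfloor$, and $u_i\coloneqq(i-\frac12)h$ for $1\leq i\leq m$. For the states
\[
\rho=\operatorname{diag}(1,0),\qquad\sigma=\operatorname{diag}(e^{-u_i},1-e^{-u_i}),
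\]
choose a feasible point with error less than $4\eps/3$. Let $p_i$ be its first diagonal entry, as a function of $u=\ln s$. Each diagonal entry contributes a nonnegative error. For~\eqref{eq:below} and~\eqref{eq:above}, respectively, we therefore have
\begin{align}
\int\big|p_i(u)-1_{u>u_i}\big|\,\big|e^{u-u_i}-1\big|\,du&<4\eps/3,\label{eq:err1}\\
\int\big|p_i(u)-(e^{u-u_i}-1)_+\big|\,du&<4\eps/3.\label{eq:err2}
\end{align}

Let $\chi_k(u)\coloneqq\cos^2(\pi(u-u_k)/h)$ for $|u-u_k|\leq h/2$, and zero elsewhere. These functions have essentially disjoint supports in $[0,\ln\lambda]$. Put $\psi_k\coloneqq-\chi_k'$ in the first case and $\psi_k\coloneqq\chi_k''+\chi_k'$ in the second. Integration by parts shows that the integral of $\psi_k$ against $1_{u>u_i}$, respectively $(e^{u-u_i}-1)_+$, is $\chi_k(u_i)=\delta_{ik}$.

In the first case, for every $i$,
\[
|\psi_k(u)|\leq\frac{2\pi^2}{h^2}\min\{|u-u_i|,\tfrac12\}\leq\frac{27}{h^2}\big|e^{u-u_i}-1\big|.
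\]
In the second case $|\psi_k|\leq27/h^2$. By~\eqref{eq:err1} or~\eqref{eq:err2},
\[
\sum_{k=1}^m\Big|\int p_i\psi_k\,du-\delta_{ik}\Big|<\frac{36\,\eps}{h^2}=1.
\]
The matrix $(\int p_i\psi_k\,du)_{i,k}$ is thus invertible, so $p_1,\dots,p_m$ are linearly independent. They lie in the span of $r$ functions, which gives $r\geq m$.

For the second part, the function $G(s)\coloneqq\tr^+[s\sigma-\rho]$ is convex, vanishes for $s\leq0$, and equals $s-1$ for $s\geq\lambda$. Hence
\[
G(s)=\int(s-x)_+\,d\nu(x)
\]
for a probability measure $\nu$ on $[0,\lambda]$ with mean one. The value of either program is a linear combination of values of $G$. Its error is therefore the $\nu$-average of its error on the functions $(s-x)_+$, whose exact integral is
\[
I(x)=\lambda-x-x\ln(\lambda/x).
\]

The lower program, with $Q=0$ on the first cell, returns at least $\int_{t_k}^\lambda(1-x/s)\,ds$ for each $k\geq1$. Its error is thus at most $f_1(x)-\underline f(x)$. The upper program returns a piecewise linear function of $x$ that agrees with $I$ at the nodes, so its error is $\overline f(x)-f_1(x)$. By~\eqref{eq:gap}, both errors have $\nu$-average at most $\eps$.
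\end{proof}

\section{Examples}\label{sec:examples}

\subsection{Fidelity}

For states, $\mathbb M_{1/2}(\rho\Vert\sigma)=2-2\|\sqrt\rho\sqrt\sigma\|_1$~\cite{FC}. This function has an exact SDP with one block of size $2d$~\cite{Watrous}. On commuting admissible pairs it is a sum of terms $2p_i-2\sqrt{p_iq_i}$, so the construction of~\cite{BTN} gives a scalar-coefficient program with $O(\ln(1/\eps))$ blocks. On all admissible pairs in all dimensions, Theorems~\ref{thm:lower} and~\ref{thm:upper} show that $\Theta(\eps^{-1/2})$ blocks are necessary and sufficient.

\subsection{Channels with a large max-relative entropy}

Take $\lambda=10^6$ and $\eps=10^{-2}$ for the Umegaki relative entropy. The grid of~\cite{KW} has about $\sqrt{\lambda/(2\eps)}\approx7000$ points. By Theorem~\ref{thm:umegaki}, the same programs reach this accuracy with rank at most $317$, while every linear discretization has rank at least $23$.

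\section{Conclusion}\label{sec:conclusion}

The scalar-coefficient approach of~\cite{KW} extends to the measured and Belavkin--Staszewski relative entropies of channels. For these quantities and fixed $\lambda\geq2$, its rate $\eps^{-1/2}$ cannot be improved by any dimension-independent program of the same form. For the Umegaki relative entropy, the dependence on $\lambda$ drops from $\sqrt\lambda$ to $\ln\lambda$, and the resulting order is optimal among linear discretizations.

The main open problem is whether every scalar-coefficient program for the Umegaki relative entropy needs polynomially many blocks. We also do not know the optimal exponent in a fixed dimension, or whether the factor $\ln\lambda$ in Theorem~\ref{thm:upper} is necessary.

\appendices
\section{Technical lemmas}

\begin{lemma}[Duality]\label{lem:duality}
Let $\mathcal Q\coloneqq\{x\in\mathbb R^r:x\geq0,\ Lx=c\}$ and $\omega>0$. If $\mathcal Q$ is empty, then neither~\eqref{eq:P} nor~\eqref{eq:D} has a finite value. Otherwise the two values agree.
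\end{lemma}

\begin{proof}
Suppose that $\mathcal Q$ is empty. Then~\eqref{eq:P} is infeasible, as one sees by taking traces. Farkas' lemma gives $y$ with $L^Ty\geq0$ and $c\cdot y<0$. Adding large multiples of $y_i\one$ to $Y_i$ shows that~\eqref{eq:D} is infeasible or unbounded.

Otherwise, let $J$ be the set of coordinates that vanish on all of $\mathcal Q$. Linear programming duality gives $y$ with $c\cdot y=0$, $L^Ty\geq0$, and $(L^Ty)_j\geq1$ for $j\in J$. In~\eqref{eq:P}, this forces $X_j=0$ for $j\in J$. In~\eqref{eq:D}, adding large multiples of $y_i\one$ satisfies the constraints in $J$ at no cost. So the indices in $J$ can be deleted from both programs. Then $X_j=x_j\omega$ is strictly feasible for $x$ in the relative interior of $\mathcal Q$, and Slater's condition gives equality of the values.
\end{proof}

\begin{lemma}[Normalization]\label{lem:normalization}
Let $\bD$ be $\mathbb M_\alpha$ or $\mathbb G_\alpha$. A program that is $\eps$-accurate for $\bD$ in dimension $n+1\geq2$ can be extended by one block so that~\eqref{eq:homog} holds for all admissible pairs of dimension at most $n$.
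\end{lemma}

\begin{proof}
The error $E\coloneqq F-\bD$ is positively homogeneous and additive under direct sums. Thus $|E(\rho,\sigma)|\leq\eps\tr[\sigma]$ for admissible pairs of equal trace and dimension at most $n+1$. Put $e_-\coloneqq E(\frac12,1)$ and $e_+\coloneqq E(2,1)$. The direct sum of the scalar pairs $(2,1)$ and $(1,2)$ shows that these numbers are finite and that $|e_++2e_-|\leq3\eps$.

Let $(\rho,\sigma)$ be admissible of dimension at most $n$, with $\tr[\sigma]=1$ and $\tr[\rho]=s\in[1/2,2]$. If $s\geq1$, appending the scalar pair $2(s-1)\cdot(\frac12,1)$ equalizes the traces, and so
\[
|E(\rho,\sigma)+2(s-1)e_-|\leq(2s-1)\eps\leq3\eps.
\]
If $s\leq1$, appending $(1-s)\cdot(2,1)$ gives $|E(\rho,\sigma)+(1-s)e_+|\leq(2-s)\eps$, and so
\[
|E(\rho,\sigma)+2(s-1)e_-|\leq(2-s)\eps+3(1-s)\eps\leq3\eps.
\]
It remains to add a block $X_0$ with the constraint $X_0=\omega$ and the objective $2e_-\tr[X_0(\GN-\GM)]$.
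\end{proof}

\end{document}
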